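# Single-Loop Deep Actor-Critic for Constrained Reinforcement Learning without Smoothness: Exact KKT Convergence at Minimax Interaction Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop deep actor-critic (SLDAC) of Wang, Liu and Lin reaches Karush-Kuhn-Tucker (KKT) points of average-cost constrained Markov decision processes, up to an error set by the width of the critic. Their theorem gives no rate, and it requires smooth average costs and a realizable critic. We give a modified algorithm that needs only a Lipschitz policy, such as a Gaussian policy with ReLU networks, and accepts any bounded critic. From a feasible initial point, almost surely every limit point is feasible and satisfies the Fritz John conditions exactly. Under the Slater condition it is an exact KKT point. The algorithm also finds a feasible $(\delta,\epsilon)$-stationary policy, in the sense of Goldstein, from $\tilde O(G^2\tau^3\delta^{-1}\epsilon^{-3})$ steps of one trajectory, where $G$ bounds the mean norm of the score and $\tau$ is the mixing time. An information-theoretic lower bound matches this cost in all four parameters, up to logarithmic factors, when $\delta\le1/(G\tau)$ is not exponentially small.

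**Index Terms.** Constrained reinforcement learning, deep actor-critic, nonsmooth optimization, minimax sample complexity.

## I. Introduction

### A. Background

In radio resource management, robot navigation and similar tasks, an agent must keep several long-run costs below given levels, and each interaction with the environment is expensive. The usual model is the constrained Markov decision process (CMDP). Once the policy is a deep neural network (DNN), the objective and constraints are nonconvex and can be observed only through a noisy trajectory.

Wang, Liu and Lin [1] proposed SLDAC for this problem. Their main theorem states that, from a feasible initial point, each limit point satisfying the Slater condition meets the KKT conditions up to $O(m_Q^{-1/6}\sqrt{\log m_Q})$, where $m_Q$ is the critic width. The same error appears in the constraints. The theorem assumes that the average costs have Lipschitz gradients, which can fail with a single ReLU unit in the actor. It also assumes that the linearized critic represents every Q-function, and it does not bound the number of interactions.

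We remove the error and both assumptions, and we determine the interaction cost of the resulting problem class.

### B. Related Works

*RL Algorithms for CMDPs:* SLDAC builds on the actor-only method of [2]. The recent extension [3] retains an asymptotic guarantee with a width-dependent error. Finite-time results for neural critics appear in [4], [5]. The latter bounds the averaged optimality gap and constraint violation by $\tilde O(N^{-1/2})$ after $N$ steps, up to policy and critic approximation errors. These are global guarantees, but they require a bounded Lipschitz score and a nondegenerate Fisher matrix, so they do not cover general ReLU actors. For unconstrained problems, [6] relaxes smoothness to a Hölder condition.

*Convergence Analysis without Smoothness:* Zhang et al. [8] gave finite-time bounds for the stationarity notion of Goldstein [7]. Cutkosky, Mehta and Orabona [9] obtained $O(\delta^{-1}\epsilon^{-3})$ with unbiased stochastic gradients by letting an online learner choose the increments. Their method has been extended to known convex sets and composite objectives [10], [11]. Grimmer and Jia [12] obtained Goldstein Fritz John and KKT points under nonconvex Lipschitz constraints, using exact values and gradients. Our upper bound is closest to [9] and [12]. Here the constraints are unknown, nonsmooth and nonconvex at once.

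The lower bound in [9] applies when $\epsilon=O(\delta)$; see [13] for later work on oracle complexity. Oracle lower bounds do not settle the cost of reinforcement learning. An agent knows its policy class and can evaluate one observation under every policy in that class.

### C. Contributions

- **Exact Convergence under Weaker Assumptions:** Theorem 1 gives the conclusion of [1, Theorem 1] with zero error, without smoothness or critic realizability. The constraints also hold along the trajectory actually played.
- **Finite Interaction Cost with Feasible Iterates:** Theorem 2 gives the bound $\tilde O(G^2\tau^3\delta^{-1}\epsilon^{-3})$, which is logarithmic in the number of constraints and has no explicit dependence on the dimension. To our knowledge, it is the first such bound for CMDPs with nonsmooth policies.
- **A Matching Lower Bound:** Theorem 3 applies to all algorithms, with arbitrary actions, observation reuse and computation. Its hard instances have smooth average costs.

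Section II gives the setting, Section III the algorithm, and Section IV the results. Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

A CMDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, an unknown transition kernel $P$, and costs $C_0,\dots,C_I$. We absorb the constraint levels into the costs. For policies $\pi_\theta$, the problem is
$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\ i=1,\dots,I,\qquad J_i(\theta)=\lim_{N\to\infty}\frac1N\,\mathbb E_{\pi_\theta}\sum_{l<N}C_i(s_l,a_l).\tag{1}$$
The agent observes a single trajectory, without resets.

### B. Neural Network Parameterization

The main example is the Gaussian policy $\mathcal N(\mu,\Sigma)$ of [1]. Its mean and standard deviations are outputs of DNNs with bounded inputs, and the standard deviations are kept in a compact subset of $(0,\infty)$. With ReLU activations these outputs are Lipschitz in $\theta$ on compact sets, but $J_i$ need not be differentiable. For instance, with one state, $a\sim\mathcal N(\max\{\theta,0\},1)$ and cost $\tanh a$, the average cost has a kink at $0$.

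### C. Important Assumptions on the Problem Structure

**Assumption 1** *(Problem structure).* There are $\tau\ge2$ and $G\ge1$ such that the following hold.

1. The state kernel $P_\theta$ of each policy has a stationary law $\mu_\theta$, and $\sup_s\|P_\theta^l(s,\cdot)-\mu_\theta\|_1\le4e^{-l/\tau}$ for all $l$.
2. $|C_i|\le1$ for all $i$.
3. $\Theta$ is a compact convex subset of a Euclidean space, with nonempty interior.
4. The policies have jointly measurable densities with respect to a $\sigma$-finite measure $\nu$. Each map $\theta\mapsto\pi_\theta(a|s)$ is Lipschitz, with a constant that is $\nu$-integrable in $a$. Moreover, $\int\|\nabla\pi_\theta(a|s)\|\,\nu(da)\le G$ for all $s,\theta$, where a gradient that does not exist is read as $0$.

Up to normalization, items 1–3 are contained in [1, Assumption 1]. Item 4 follows from the bounded score used in [1, Appendix C], and asks only for a first moment of the score.

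We fix a *probing policy* $q_\theta$ with $\|\nabla\pi_\theta(a|s)\|\le Gq_\theta(a|s)$. One always exists: complete $\|\nabla\pi_\theta\|/G$ to a probability density by adding a multiple of $\pi_\theta$. If the score is bounded by $G$, take $q_\theta=\pi_\theta$. For the Gaussian policy above, $\|\nabla\pi_\theta\|=O(1+\|a-\mu\|^2)\,\pi_\theta$. Hence item 4 holds for a suitable $G$, with $q_\theta=\mathcal N(\mu,2\Sigma)$.

## III. L-SLDAC Algorithmic Framework

We call the algorithm Lipschitz SLDAC (L-SLDAC). It is single-loop in the sense of [1]: the critic is updated once per actor update and is never trained to a target accuracy.

Iterations are grouped into epochs. An epoch has an *anchor* $\theta\in\Theta$, a radius $\delta\in(0,1]$, an accuracy $\epsilon\in(0,1]$, a confidence level $p\in(0,1]$, and a guess $\hat\tau\ge2$ of the mixing time. Put
$$\alpha=\frac{\epsilon}{25},\quad H=\Big\lceil2\hat\tau\log\frac{30G\hat\tau}{\alpha}\Big\rceil,\quad B=4GH,\quad\Lambda=\log\frac{5(I+1)}p,\quad T=\Big\lceil\frac{\Lambda B^2}{\alpha^2}\Big\rceil,\quad\beta=\frac\delta{T+1}.\tag{2}$$
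Define
$$U_\delta(\theta)=\{u:\|u\|\le1,\ \theta+\delta u\in\Theta\},\qquad\chi_\delta(\theta,g)=\max_{u\in U_\delta(\theta)}\langle-g,u\rangle .$$
The function $\chi_\delta$ is $1$-Lipschitz in $g$ and nonincreasing in $\delta$. It equals $\|g\|$ when $\theta$ is at least $\delta$ away from the boundary of $\Theta$.

The epoch has $T$ iterations. It starts with $z_1=\theta$, $u_1=0$, and uniform weights $\lambda_1$ on $\{0,\dots,I\}$.

### A. Sampling

Iteration $t$ continues the trajectory for $3H$ steps.

1. Run $\pi_\theta$ for $H$ steps. For $i\ge1$, let $v_{i,t}$ be the last observed value of $C_i$. Put $v_{0,t}=0$.
2. Draw $\omega_t$ uniformly from $[0,1]$ and $\xi_t$ uniformly from $U_\delta(\theta)$. Put $\vartheta_t=z_t+\beta(\omega_tu_t+\xi_t)$. Run $\pi_{\vartheta_t}$ for $H$ steps and call the resulting state $s_0$.
3. Play $a_0\sim q_{\vartheta_t}(\cdot|s_0)$, then follow $\pi_{\vartheta_t}$ until $s_H$ is reached.

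### B. The Critic Module

For each cost, the critic holds a number $\varrho_i\in[-1,1]$ and a DNN $f_i(s)$ clipped to $[-H,H]$. They give the temporal-difference (TD) error and the gradient estimate
$$Y_i=\sum_{l=0}^{H-1}\big(C_i(s_l,a_l)-\varrho_i\big)+f_i(s_H)-f_i(s_0),\qquad g_{i,t}=\frac{\nabla\pi_{\vartheta_t}(a_0|s_0)}{q_{\vartheta_t}(a_0|s_0)}\,Y_i.\tag{3}$$
The critic is then updated, for instance by one TD step along $Y_i\nabla f_i(s_0)$ and a moving average for $\varrho_i$. The analysis allows any update rule. The critic serves as a control variate, and we do not quantify the benefit of an accurate one.

Cutting off the return at the mixing scale follows [14]. The probing action is a form of the weak-derivative method [15].

### C. The Actor Module

The surrogate functions are $\bar J_i^t(u)=v_{i,t}+\langle g_{i,t},u\rangle$. With exact data, minimizing their maximum is the direction-finding problem of Topkis and Veinott [16]. We take one step of no-regret play on this problem, in the manner of [17], and move along the current direction, as in [9]:
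$$z_{t+1}=z_t+\beta u_t,\quad u_{t+1}=\Pi_{U_\delta(\theta)}\Big(u_t-\frac{\sum_i\lambda_{i,t}g_{i,t}}{B\sqrt T}\Big),\quad\lambda_{i,t+1}\propto\lambda_{i,t}\exp\Big(\frac{\sqrt\Lambda\,\bar J_i^t(u_t)}{B\sqrt T}\Big).\tag{4}$$
Here $\Pi$ is Euclidean projection. At the end of the epoch, compute
$$\hat J_i=\frac1T\sum_tv_{i,t},\quad\bar v=\frac1T\sum_{t,i}\lambda_{i,t}v_{i,t},\quad\bar g=\frac1T\sum_{t,i}\lambda_{i,t}g_{i,t},\quad\Gamma=\chi_\delta(\theta,\bar g)-\bar v.\tag{5}$$

> **Algorithm 1: L-SLDAC**
>
> **Input:** a feasible $\theta_0$ and parameters $(\delta_k,\epsilon_k,p_k,\hat\tau_k)_{k\ge1}$. Set $\theta_1=\theta_0$.
>
> **For** $k=1,2,\dots$, with anchor $\theta_k$ and the constants (2):
>
> 1. For $t=1,\dots,T$: sample, compute (3), update the critic, and update the actor by (4).
> 2. Compute (5).
> 3. If $\hat J_i>\alpha$ for some $i\ge1$, *restart*: $\theta_{k+1}=\theta_0$.
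> 4. Otherwise, if $\Gamma\ge20\alpha$, *accept*: $\theta_{k+1}=z_{T+1}$.
> 5. Otherwise keep $\theta_{k+1}=\theta_k$.

A restart changes the parameter only, and the trajectory continues.

### D. Key Differences from Closely Related Works

SLDAC averages past gradients to track the current one, which relies on continuity of the gradient. L-SLDAC instead averages gradients from a ball of radius $\delta$. Each epoch either certifies stationarity or lowers the objective while preserving all constraints. Restarts undo the rare epochs in which noise carries the anchor out of the feasible set.

| Work | Nonsmooth policy or objective | Unknown constraints | Critic error in the guarantee | Finite-time bound |
|---|---|---|---|---|
| [1], [3] | No | Yes | Yes | No |
| [4], [5] | No | Yes | Yes | Yes |
| [9]–[12] | Yes | No | Not applicable | Yes |
| L-SLDAC | Yes | Yes | No | Yes |

## IV. Convergence Analysis

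We first state the step-size conditions and bound the bias of the estimates. We then analyze one epoch, derive the convergence theorems, and give the lower bound.

### A. Key Assumptions on Step Sizes

**Assumption 2** *(Step sizes).* We have $\delta_k\to0$, $\epsilon_k\to0$, $\sum_k\delta_k=\infty$ and $\sum_kp_k<\infty$. Moreover, $\hat\tau_k\ge\tau$ for all large $k$, and $\hat\tau_k\log(\hat\tau_k/\epsilon_k)=O(k^{1/3})$.

One choice is $\delta_k=\epsilon_k=k^{-1/2}$, $p_k=k^{-2}$ and $\hat\tau_k=2+\log k$. It requires no knowledge of $\tau$.

### B. Consistency of Surrogate Functions

Let $Q_i^\theta(s,a)=\sum_{l\ge0}\mathbb E_{\pi_\theta}[C_i(s_l,a_l)-J_i(\theta)\mid s_0=s,a_0=a]$ and $L=7G\tau$.

**Lemma 1** *(Policy gradient almost everywhere).* Under Assumption 1, each $J_i$ is $L$-Lipschitz. For $\theta$ in a set $\Theta_0$ of interior points that has full measure in $\Theta$, each $J_i$ is differentiable and
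$$\nabla J_i(\theta)=\iint Q_i^\theta(s,a)\nabla\pi_\theta(a|s)\,\nu(da)\,\mu_\theta(ds).$$
For these $\theta$, also $\int\nabla\pi_\theta(a|s)\,\nu(da)=0$ for $\mu_\theta$-almost every $s$.

Let $\mathcal F_t$ be the history before iteration $t$, and let $\mathcal F_t'$ be the history up to and including the draw of $\vartheta_t$.

**Lemma 2** *(Bias for an arbitrary critic).* Under Assumption 1, if $\hat\tau\ge\tau$, then almost surely $\vartheta_t\in\Theta_0$, $\|\vartheta_t-\theta\|\le\delta$, $\|g_{i,t}\|\le B$, and
$$\|\mathbb E[g_{i,t}|\mathcal F_t']-\nabla J_i(\vartheta_t)\|\le\alpha\quad(i\ge0),\qquad|\mathbb E[v_{i,t}|\mathcal F_t]-J_i(\theta)|\le\alpha/4\quad(i\ge1).$$

### C. Convergence of the Actor Module

The Goldstein subdifferential $\partial_\delta J_i(\theta)$ is the closed convex hull of the gradients of $J_i$ at interior points of $\Theta$ within distance $\delta$ of $\theta$. Put $\partial J_i(\theta)=\bigcap_{\delta>0}\partial_\delta J_i(\theta)$. This is the Clarke subdifferential at interior points, and it equals $\{\nabla J_i(\theta)\}$ if $J_i$ is $C^1$.

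**Definition 1** *(Fritz John and KKT points).* A feasible $\theta$ is a *Fritz John point* if there are a probability vector $\lambda$ and $g_i\in\partial J_i(\theta)$ with
$$\Big\langle\sum_{i=0}^I\lambda_ig_i,\theta'-\theta\Big\rangle\ge0\quad(\theta'\in\Theta),\qquad\lambda_iJ_i(\theta)=0\quad(i\ge1).$$
It is a *KKT point* if this holds with $\lambda_0>0$. The corresponding residual is
$$R_\delta(\theta)=\min_{\lambda,\ g_i\in\partial_\delta J_i(\theta)}\Big\{\chi_\delta\Big(\theta,\sum_{i=0}^I\lambda_ig_i\Big)+\sum_{i=1}^I\lambda_i|J_i(\theta)|\Big\}.\tag{6}$$
A feasible point with $R_\delta(\theta)\le\epsilon$ is called *$(\delta,\epsilon)$-stationary*.

The *Slater condition* holds at $\theta$ if some $u\in U_1(\theta)$ satisfies $J_i(\theta)+\langle g,u\rangle<0$ for all $i\ge1$ and $g\in\partial J_i(\theta)$. In the smooth case it follows from strict feasibility of the limiting surrogate constraints of [1]. It holds *with margin $\gamma$ at radius $\delta$* if the left side is at most $-\gamma$ for all $g\in\partial_\delta J_i(\theta)$.

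**Lemma 3** *(One epoch).* Suppose Assumption 1 holds and $\hat\tau\ge\tau$. Given the history before an epoch, the following hold with probability at least $1-p$, for all $i\ge1$:
$$|\hat J_i-J_i(\theta)|\le\alpha,\tag{7}$$
$$J_0(z_{T+1})\le J_0(\theta)-\beta T(\Gamma-10\alpha),\qquad J_i(z_{T+1})\le(1-\beta T)J_i(\theta)-\beta T(\Gamma-10\alpha),\tag{8}$$
$$R_\delta(\theta)\le\Gamma+5\alpha+2\max_{j\ge1}[J_j(\theta)]_+.\tag{9}$$

**Theorem 1** *(Exact convergence of Algorithm 1).* Suppose Assumptions 1 and 2 hold and $\theta_0$ is feasible. Then, almost surely:

1. $J_0(\theta_k)$ converges, and every limit point of $(\theta_k)$ is a feasible Fritz John point of (1).
2. Every limit point that satisfies the Slater condition is a KKT point of (1).
3. Along the trajectory played, $\frac1N\sum_{l<N}C_0(s_l,a_l)\to\lim_kJ_0(\theta_k)$, and $\limsup_N\frac1N\sum_{l<N}C_i(s_l,a_l)\le0$ for $i\ge1$.

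For smooth costs and interior limit points, item 2 is the KKT system of [1, Theorem 1] with zero error.

**Theorem 2** *(Interaction cost of Algorithm 1).* Suppose Assumption 1 holds and $\theta_0$ is feasible. Let $\delta,\epsilon,p\in(0,1)$ and $K=\lfloor10/(\delta\epsilon)\rfloor+1$. Run at most $K$ epochs with parameters $(\delta,\epsilon,p/K,\tau)$, and return the anchor $\hat\theta$ of the first epoch that does not accept. With probability at least $1-p$, such an epoch exists, all anchors are feasible, and $R_\delta(\hat\theta)\le\epsilon$. The number of interactions is
$$O\Big(\frac{G^2\tau^3}{\delta\epsilon^3}\,\log^3\frac{G\tau}{\epsilon}\,\log\frac{I+2}{p\delta\epsilon}\Big).$$
On the same event, suppose the Slater condition holds at $\hat\theta$ with margin $\gamma\ge2\epsilon$ at radius $\delta$. Then the multipliers in (6) can be rescaled to have $\lambda_0=1$, with residual at most $2(1+L/\gamma)\epsilon$.

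On this event the policies $\pi_{\vartheta_t}$ used within the epochs violate the constraints by at most $L\delta$.

### D. Optimality of the Interaction Cost

**Theorem 3** *(Lower bound).* There is an absolute constant $c_0$ with the following property. Let $G\ge1$, $\tau\ge2$, $\delta,\epsilon\in(0,1)$ and $V=\log\frac1{\delta\epsilon}$. Suppose that
$$V\ge c_0,\qquad G\tau\delta\le1,\qquad\epsilon\le G\tau V^{-c_0}.$$
Then there is a finite family of three-state CMDPs, differing only in their transition kernels, such that:

1. Each satisfies Assumption 1, has $J_i\equiv-1$ for $i\ge1$, and has an $(\epsilon/\delta)$-Lipschitz gradient $\nabla J_0$.
2. Every algorithm that knows the family and uses at most $V^{-c_0}G^2\tau^3\delta^{-1}\epsilon^{-3}$ interactions fails, on some member and with probability at least $1/2$, to return a $(\delta,\epsilon)$-stationary point.

*Remark 1 (Smooth costs).* Suppose all $\nabla J_i$ are $\ell$-Lipschitz with $\ell\ge G\tau\epsilon$, and take $\delta=\epsilon/\ell$. Replacing $g_i$ by $\nabla J_i(\theta)$ increases (6) by at most $\epsilon$. In the range of Theorem 3, the cost is therefore $\tilde\Theta(\ell G^2\tau^3\epsilon^{-4})$ for the residual with ordinary gradients.

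*Remark 2 (Scope).* The bounds match over the class defined by Assumption 1. The hard policies have exponentially many parameters and unbounded scores, so faster rates for narrower classes are not excluded. The constant $c_0$ is large and has not been optimized.

## V. Conclusion

A single-loop actor-critic can reach exact KKT points of an average-cost CMDP with a nonsmooth actor and an arbitrary bounded critic. In the range of Theorem 3, the minimax cost of finding a feasible $(\delta,\epsilon)$-stationary policy is $\tilde\Theta(G^2\tau^3\delta^{-1}\epsilon^{-3})$. The upper bounds concern L-SLDAC rather than the original recursion of [1], and we have not evaluated the algorithm experimentally.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $s$. By the theorems of Rademacher and Fubini, for almost every pair $(\theta,\theta')$ and almost every $a$, the density $\pi_\cdot(a|s)$ is differentiable at almost every point of the segment $[\theta,\theta']$. Integration gives
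$$\int|\pi_{\theta'}(a|s)-\pi_\theta(a|s)|\,\nu(da)\le G\|\theta'-\theta\|.\tag{10}$$
By continuity, (10) holds for all pairs.

The term of index $l\ge1$ in $Q_i^\theta$ has modulus at most $4e^{-(l-1)/\tau}$. Hence $|Q_i^\theta|\le2+4(\tau+1)\le7\tau$. Integrating the Bellman equation of $Q_i^\theta$ against $\mu_{\theta'}\pi_{\theta'}$ gives
$$J_i(\theta')-J_i(\theta)=\iint Q_i^\theta\,(\pi_{\theta'}-\pi_\theta)\,d\nu\,d\mu_{\theta'}.\tag{11}$$
Thus $J_i$ is $L$-Lipschitz. The argument applies to every cost bounded by $1$, so $\|\mu_{\theta'}-\mu_\theta\|_1\le L\|\theta'-\theta\|$.

It follows that all $\mu_\theta$ are absolutely continuous with respect to $\bar\mu=\sum_n2^{-n}\mu_{\theta^n}$, where $(\theta^n)$ is dense in $\Theta$. Let $\Theta_0$ consist of the interior points at which $\pi_\cdot(a|s)$ is differentiable for $\bar\mu\otimes\nu$-almost every $(s,a)$. It has full measure by Fubini's theorem.

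Let $\theta\in\Theta_0$. Replacing $\mu_{\theta'}$ by $\mu_\theta$ in (11) costs $O(\|\theta'-\theta\|^2)$. The quantity
$$\|\theta'-\theta\|^{-1}\int|\pi_{\theta'}-\pi_\theta-\langle\nabla\pi_\theta,\theta'-\theta\rangle|\,d\nu$$
is at most $2G$. For $\mu_\theta$-almost every $s$, it tends to $0$ as $\theta'\to\theta$ by dominated convergence. This gives $\int\nabla\pi_\theta\,d\nu=0$, and dominated convergence in $s$ gives the gradient formula. ∎

**Lemma 2.** Assumption 1 remains true when $\tau$ is increased, so we may take $\tau=\hat\tau$. The vector $(\vartheta_t-\theta)/\beta$ is a sum of at most $T+1$ elements of the convex set $U_\delta(\theta)$, which contains $0$. Hence $\vartheta_t\in\theta+\delta U_\delta(\theta)$, and the same holds for each $z_t$. The conditional law of $\vartheta_t$ has a density, so $\vartheta_t\in\Theta_0$ almost surely. Since $|Y_i|\le4H$, we have $\|g_{i,t}\|\le B$.

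Replacing the law of $s_0$ by $\mu_{\vartheta_t}$ changes the mean of $g_{i,t}$ by at most $16GHe^{-H/\tau}$. Given $(s_0,a_0)$, the mean of $Y_i$ is the sum of $Q_i^{\vartheta_t}(s_0,a_0)$, a function of $s_0$ alone, and an error. The error comes from the tail of $Q_i^{\vartheta_t}$ and the law of $s_H$, and is at most
$$4(\tau+1+H)e^{-(H-1)/\tau}\le14He^{-H/\tau}.$$
By Lemma 1, the function of $s_0$ contributes nothing under $\mu_{\vartheta_t}$. The total bias is therefore at most $30GHe^{-H/\tau}\le30G\tau e^{-H/(2\tau)}\le\alpha$. The bias of $v_{i,t}$ is at most $4e^{-(H-1)/\tau}\le\alpha/4$. ∎

## Appendix B: Proof of Lemma 3

*Step 1: Regret.* We use two standard deterministic bounds [18], [19]. Exponential weights with rate $\eta$, $I+1$ experts and payoffs in an interval of length $4B$ has regret at most $\eta^{-1}\log(I+1)+2\eta B^2T$. Projected online gradient descent from $0$ with step $\eta$ has regret at most $1/(2\eta)+\eta B^2T/2$ on $U_\delta(\theta)$. For the rates in (4), these are at most $3\alpha T$ and $\alpha T$. Hence, for each $i\ge0$,
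$$\frac1T\sum_t\bar J_i^t(u_t)\le\frac1T\sum_{t,j}\lambda_{j,t}\bar J_j^t(u_t)+3\alpha\le\bar v+\min_{u\in U_\delta(\theta)}\langle\bar g,u\rangle+4\alpha=-\Gamma+4\alpha.\tag{12}$$

*Step 2: Concentration.* For adapted variables in an interval of length $b$, the Azuma–Hoeffding inequality bounds the probability of a one-sided deviation $x$ of their conditionally centered average by $e^{-2Tx^2/b^2}$. For Euclidean martingale differences of norm at most $b$, the average has norm above $x$ with probability at most $2e^{-Tx^2/(2b^2)}$ [20, Theorem 3.5].

Put $\bar\lambda=\frac1T\sum_t\lambda_t$ and $g^*=\frac1T\sum_{t,i}\lambda_{i,t}\nabla J_i(\vartheta_t)$. These inequalities and Lemma 2 show that the following hold outside an event of probability $(3I+5)e^{-\Lambda}\le p$:

- For each $i\ge0$, $\frac1T\sum_t\big(\mathbb E[\bar J_i^t(u_t)|\mathcal F_t]-\bar J_i^t(u_t)\big)\le3\alpha$. Here $b=4B$ and $x=3\alpha$.
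- $\|\bar g-g^*\|\le4\alpha$. Here $b=2B$ and $x=3\alpha$.
- Both (7) and $|\bar v-\sum_{i\ge1}\bar\lambda_iJ_i(\theta)|\le\alpha$ hold. Here $b=2$ and $x=\alpha/2$.

*Step 3: Descent.* Let $\tilde J_i(z)=\mathbb EJ_i(z+\beta\xi)$, with $\xi$ uniform on $U_\delta(\theta)$. Then $|\tilde J_i-J_i|\le L\beta$. For almost every $\xi$, the point $z_t+\beta(\omega u_t+\xi)$ lies in $\Theta_0$ for almost every $\omega$. Therefore
$$\tilde J_i(z_{t+1})-\tilde J_i(z_t)=\beta\,\mathbb E[\langle\nabla J_i(\vartheta_t),u_t\rangle|\mathcal F_t].$$
Summing over $t$ and using Lemma 2 gives
$$\frac{J_i(z_{T+1})-J_i(\theta)}{\beta T}+\mathbf 1_{i\ge1}J_i(\theta)\le\frac1T\sum_t\mathbb E[\bar J_i^t(u_t)|\mathcal F_t]+2\alpha+\frac{2L}T.$$
Since $L\le B$, we have $2L/T\le\alpha$. By (12) and Step 2, the right side is at most $-\Gamma+10\alpha$. This proves (8).

*Step 4: Certificate.* By convexity, $g^*\in\sum_i\bar\lambda_i\partial_\delta J_i(\theta)$. Insert $\bar\lambda$ and $g^*$ in (6). Step 2 and the identity $|J_i|=-J_i+2[J_i]_+$ give (9). ∎

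## Appendix C: Proofs of Theorems 1 and 2

Call an epoch *good* if (7)–(9) hold. Since $\delta/2\le\beta T\le1$, a good epoch has three properties.

- If its anchor is feasible, it does not restart and the next anchor is feasible.
- If it accepts, $J_0$ falls by at least $\delta\Gamma/4\ge\delta\epsilon/5$.
- If it does not restart, then $J_i(\theta)\le2\alpha$ for $i\ge1$, and $R_\delta(\theta)\le\Gamma+9\alpha$.

**Theorem 1, item 1.** By the Borel–Cantelli lemma, almost surely all late epochs are good. At most one of them restarts, because the anchors stay feasible afterwards. So for large $k$, the sequence $J_0(\theta_k)$ is nonincreasing, $J_i(\theta_k)\le2\alpha_k$ for $i\ge1$, and $\|\theta_{k+1}-\theta_k\|\le\delta_k$. Thus $J_0(\theta_k)$ converges, all limit points are feasible, and the sum of $\delta_k\Gamma_k$ over accepting epochs is finite.

Suppose a limit point $\theta^*$ is not a Fritz John point. We claim that, for some $c>0$,
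$$R_\delta(\theta)\ge2c\quad\text{whenever }\delta\le c\text{ and }\|\theta-\theta^*\|\le c.$$
Otherwise there are $\theta^n\to\theta^*$ and $\delta^n\to0$ with $R_{\delta^n}(\theta^n)\to0$. Along a subsequence, the minimizers in (6) converge to some $\lambda$ and $g_i\in\partial J_i(\theta^*)$. For $\theta'\in\Theta$, the vector $(\theta'-\theta^n)/\max\{1,\operatorname{diam}\Theta\}$ lies in $U_{\delta^n}(\theta^n)$. Passing to the limit gives the Fritz John conditions at $\theta^*$, which proves the claim.

Every late epoch with $\|\theta_k-\theta^*\|\le c$ now has $\Gamma_k\ge c$ and accepts. The sum of $\delta_k$ over these epochs is therefore finite. As $\sum_k\delta_k=\infty$, the anchors leave this ball infinitely often. They also come within $c/2$ of $\theta^*$ infinitely often. Each passage from there to the outside adds at least $c/2$ to the finite sum, a contradiction.

**Item 2.** Suppose $\lambda_0=0$, and let $u$ be the direction in the Slater condition. Then
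$$0\le\sum_{i\ge1}\lambda_i\langle g_i,u\rangle=\sum_{i\ge1}\lambda_i\big(J_i(\theta^*)+\langle g_i,u\rangle\big)<0,$$
which is impossible.

**Item 3.** By ergodicity, the total $i$-th cost of one iteration in epoch $k$ has conditional mean $3H_kJ_i(\theta_k)+O(\tau+H_kL\delta_k)$. Since $H_k\to\infty$, this equals $3H_k(J_i(\theta_k)+o(1))$. The $n$-th iteration overall has length $O(n^{1/3})$. By the martingale strong law, the centered costs of the first $n$ iterations sum to $o(n)$. An unfinished iteration also contributes $o(n)$, so item 1 gives the claim. ∎

**Theorem 2.** With probability at least $1-p$, all epochs are good, and then all anchors are feasible. Since $|J_0|\le1$, at most $10/(\delta\epsilon)$ epochs accept. The first one that does not has $\Gamma<20\alpha$, so (9) gives $R_\delta(\hat\theta)\le25\alpha=\epsilon$. The number of interactions is at most $3HTK$.

For the last claim, test $\chi_\delta$ in (6) with the Slater direction. This gives $\epsilon\ge-\lambda_0L+(1-\lambda_0)\gamma$, so $\lambda_0\ge\gamma/(2L+2\gamma)$. Now divide by $\lambda_0$. ∎

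## Appendix D: Proof of Theorem 3

We build a function whose approximate stationary points reveal a hidden leaf of a binary tree. We then realize it as an average cost and show that the leaf takes long to learn. The embedding of the tree adapts Bourgain's [21]. The stage-by-stage argument is in the spirit of [22].

Symbols defined here are local to this appendix. The constants $c>0$ and those in $O(\cdot)$ are absolute, and $V$ is larger than a suitable absolute constant. Put $\eta=V^{-3}$ and $\kappa=V^{-24}$, and let $n$ be an integer with $2\le n\le e^V$.

### 1) The Tree

A *word* is a string of at most $n$ signs, and a *leaf* is a word of length $n$. Points are $x=(t,y)$, where $y$ has one coordinate for each word $v$ of length less than $n$, with unit vector $e_v$. Let $X=[2,4n+2]\times\{\|y\|\le6n\}$. For a leaf $w$, define
$$y_w(t)=\sum_{j=1}^n\psi(t-4j)\,w_j\,e_{w_{<j}},\qquad\psi(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ \sqrt{s-3/4},&s\ge1.\end{cases}$$
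Then $\|\dot y_w\|^2=O(\log n)$, and $\dot y_w$ is $O(1)$-Lipschitz. Also $\|y_w\|\le3n/2$ for $t\le4n+2$.

Let $t\le4n+2$, let $w,w'$ first differ at position $j$, and put $s=t-4j$. The distance $D=\|y_w-y_{w'}\|$ satisfies
$$D^2=4\psi(s)^2+2\sum_{i\ge1}\psi(s-4i)^2.$$
Thus $D=0$ for $s\le0$ and $D=s^2$ for $0\le s\le1$. On $[1,\infty)$ we have $s/4\le\psi^2\le s$ and $\psi\psi'=1/2$, so there $D$ is of order $s$ and $D\dot D\ge s/5$. Consequently,
$$D\dot D\ge\frac{cD^2}{1+D}\ \text{ for all }s,\qquad D\ge\max\{1,cs\}\ \text{ for }s\ge1.\tag{13}$$

Let $r(x)=\min_w\|y-y_w(t)\|$, and call a minimizer a *nearest leaf*. Put $f_w=\sqrt{1+\|y-y_w(t)\|^2}$ and $f=\min_wf_w=\sqrt{1+r^2}$. Each $f_w$ is $V$-Lipschitz with an $O(V^2)$-Lipschitz gradient. Following [23], define
$$\Psi(x)=\max_z\Big\{f(z)-\frac{\|z-x\|^2}{2\kappa}\Big\}.$$
The maximand is $1/(2\kappa)$-strongly concave. So its maximizer $z$ is unique and $2$-Lipschitz in $x$. Moreover, $\nabla\Psi(x)=(z-x)/\kappa$ is a convex combination of those $\nabla f_w(z)$ with $f_w(z)=f(z)$. Call these leaves *active*, and write $\mathsf E$ for the average with the weights of this combination.

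It follows that $\|z-x\|\le\kappa V$, that $f\le\Psi\le f+\kappa V^2$, and that $\nabla\Psi$ is $3/\kappa$-Lipschitz. Active leaves satisfy $f_w(x)\le f(x)+2\kappa V^2$, and
$$\nabla\Psi(x)=p+O(\kappa V^3),\qquad p=\frac1{f(x)}\,\mathsf E\big(-\langle y-y_w,\dot y_w\rangle,\ y-y_w\big).\tag{14}$$

### 2) The Hard Function

For a large absolute constant $K$, put
$$d(x)=t-K\Big(\sqrt{1+[\Psi(x)-1.1]_+^2}-1\Big).$$
If $x\in X$ and $d(x)\ge4j+1$, then all nearest leaves share their first $j$ signs. Indeed, if two did not, (13) would give $2r\ge D\ge1$. Then $f\ge\sqrt5/2>1.1$, so $t-d\ge cKr$. Now (13) gives $2r\ge D\ge cKr$, which is false for large $K$.

Fix three functions whose derivatives are bounded and Lipschitz, with absolute constants.

- $A$ vanishes on $(-\infty,1]$. Its derivative vanishes outside $[1,6]$ and interpolates linearly the points $(1,0)$, $(\frac54,5)$, $(\frac{11}4,5)$, $(3,\eta^2)$, $(\frac{21}4,\eta^2)$, $(6,0)$. Thus $0\le A\le11$.
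- $W$ takes values in $[0,1]$, vanishes outside $[-1,\frac52]$, is nondecreasing on $[-1,0]$, equals $1$ on $[0,\frac54]$, and has $|W'|\le1$ on $[\frac54,\frac52]$.
- $\mathrm{cl}$ is the identity on $[-2,2]$, and $|\mathrm{cl}|\le3$.

Let $\sigma$ be the hidden leaf. Put $\mathrm{sg}(v)=-1$ if $v$ is a prefix of $\sigma$, and $\mathrm{sg}(v)=1$ otherwise. With $w$ any nearest leaf, define $F_\sigma=\Psi+\eta\phi_\sigma$ on $X$, where
$$\phi_\sigma(x)=\sum_{j=0}^n\mathrm{sg}(w_{\le j})A(d-4j)-\sum_{j=1}^n\sigma_j\mathbf 1\{w_{<j}=\sigma_{<j}\}\,W(d-4j)\,\mathrm{cl}(y_{w_{<j}}).$$
The nearest leaves at points close to $x$ are among those at $x$. Hence, near any $x$, each term either vanishes or uses a fixed prefix of $w$. Only $O(1)$ terms are locally nonconstant. So $\phi_\sigma$ is well defined, $\|\nabla\phi_\sigma\|=O(V)$, and $\nabla F_\sigma$ is $O(1/\kappa)$-Lipschitz.

**Lemma 4** *(Stationary points reveal the leaf).* If $x\in X$ and $\chi_\kappa(x,\nabla F_\sigma(x))\le2\kappa$, with $\chi$ taken over $X$, then $\sigma$ is the only nearest leaf at $x$.

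*Proof.* Call a direction $u$ *admissible* if $x+\kappa u/\|u\|\in X$. By hypothesis, $\langle\nabla F_\sigma,u\rangle\ge-2\kappa\|u\|$ for such $u$.

*Step 1: The point is near the tree.* Suppose $r\ge1/10$. Since $\nabla F_\sigma=p+O(V^{-2})$, a contradiction follows from any admissible $u$ with $\langle p,u\rangle\le-c\|u\|/V$. Put $\bar y=\mathsf Ey_w$. If $\|y-\bar y\|\ge r/2$, take $u=(0,\bar y-y)$.

Otherwise $t>4$, because all $y_w$ vanish for $t\le4$. Also $\|y\|<9n/2$, because $\|y\|-3n/2<r/2$ and $r\le\|y\|+3n/2$. So $u=-(1,\mathsf E\dot y_w)$ is admissible, and $\|u\|\le V$. For two independent active leaves, $D\le3f$ and
$$\mathsf ED^2=2\big(\mathsf E\|y-y_w\|^2-\|y-\bar y\|^2\big)\ge3r^2/2.$$
By (13),
$$-\langle p,u\rangle=\frac{\mathsf E\langle y_w,\dot y_w\rangle-\langle\bar y,\mathsf E\dot y_w\rangle}{f}=\frac{\mathsf E[D\dot D]}{2f}\ge\frac{cr^2}{f^2}\ge c.$$
Hence $r<1/10$. In particular $d=t$ near $x$, and $\|y-y_w\|<1/5$ for all active and nearest leaves.

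Write $t=4j+s$ with $-\frac54\le s<\frac{11}4$, and let $w$ be a nearest leaf. The first sum in $\phi_\sigma$ has $t$-derivative
$$\Sigma=\mathrm{sg}(w_{<j})A'(s+4)+\mathrm{sg}(w_{\le j})A'(s),$$
where the first term is absent if $j=0$. In the second sum only the index $j$ can contribute.

*Step 2: The point is not at a branching.* Suppose $s<5/4$. Then $j\ge1$ and all directions are admissible, so $\|\nabla F_\sigma\|\le2\kappa$. By (13), the active and nearest leaves share the prefix $v=w_{<j}$. Their curves have the form $y_*(t)\pm\psi(s)e_v$, where $y_*$ and $\dot y_*$ are orthogonal to $e_v$. Put
$$b=\sigma_jy_v,\qquad\bar w=\sigma_j\mathsf Ew_j,\qquad\iota=\mathbf 1\{v=\sigma_{<j}\},\qquad\Delta=V^{-20}.$$
Then $|b|\le1$. Below, $\psi$, $W$ and their derivatives are evaluated at $s$. Activity gives
$$2\psi(|b|-b\bar w)=\mathsf Ef_w^2-f^2=O(\Delta).\tag{15}$$
Since $\psi'^2\le2\psi$, it follows that $\psi'(|b|-b\bar w)=O(\sqrt\Delta)$. By (14),
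$$f\langle p,(0,\sigma_je_v)\rangle=b-\psi\bar w,\qquad f\langle p,(1,\dot y_*)\rangle=\psi'(\psi-b\bar w).$$
Differentiating $F_\sigma$ in these two directions therefore gives
$$b=\psi\bar w+f\eta\iota W+O(\Delta),\tag{16}$$
$$Z:=\psi'(\psi-|b|)+f\eta(\Sigma-\iota W'b)=O(\sqrt\Delta)=O(\eta^3/V).\tag{17}$$
Here $1\le f\le2$ and $A'(s+4)\ge\eta^2$. Each of the following four cases contradicts (17).

- *$\iota=0$.* By (16), $|b|\le\psi+O(\Delta)$. Also $\Sigma\ge\eta^2$. So $Z\ge\eta^3-O(\Delta)$.
- *$\iota=1$ and $s\le0$.* Here $\psi=\psi'=0$, $W'\ge0$, $b\ge-O(\Delta)$ and $\Sigma\le-\eta^2$. So $Z\le-\eta^3+O(\Delta)$.
- *$\iota=1$, $s>0$ and $b\ge\eta/4$.* Here $W=1$ and $W'=0$. By (15), $\psi(1-\bar w)=O(\Delta/\eta)$, so (16) gives $\psi-b\le O(\Delta/\eta)$. A nearest leaf has $w_j=\sigma_j$, so $\Sigma\le-\eta^2$. Thus $Z\le-\eta^3+O(\Delta/\eta)$.
- *$\iota=1$, $s>0$ and $b<\eta/4$.* Again $W=1$ and $W'=0$. By (16), $\psi\ge\eta-b-O(\Delta)$, so $\psi-|b|\ge\eta/3$. On $(0,\frac54]$ we have $\psi'\ge\psi$, so $\psi'\ge\eta/3$. If $s\le1$, then $\Sigma=-\eta^2$. If $s>1$, then $|b|\ge\psi-r>2/5$. This forces $b<0$ and $w_j=-\sigma_j$, so $\Sigma\ge-\eta^2$. In both cases $Z\ge\eta^2/9-2\eta^3$.

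*Step 3: The point is on the last correct edge.* Now $s\ge5/4$. By (13), the active and nearest leaves share their first $j$ signs. Thus $p$ is orthogonal to $u=(1,\dot y_w)$. The derivative of $\phi_\sigma$ along $u$ differs from $5\,\mathrm{sg}(w_{\le j})$ by at most $\eta^2+2+1$. Hence
$$\mathrm{sg}(w_{\le j})\,\langle\nabla F_\sigma,u\rangle\ge\eta/2.$$
If $\mathrm{sg}(w_{\le j})=1$, then $j\ge1$ and $-u$ is admissible, a contradiction. If $\mathrm{sg}(w_{\le j})=-1$ and $j<n$, then $u$ is admissible, again a contradiction. So $j=n$ and $w=\sigma$. ∎

### 3) The CMDP

Put $\bar\delta=G\tau\delta\le1$ and $\bar\epsilon=\epsilon/(G\tau)$. We may assume $\bar\epsilon\le V^{-100}$. Set
$$\alpha=\frac{2\delta\epsilon}{\kappa^4},\quad n=\Big\lfloor\frac1{100\alpha}\Big\rfloor,\quad\rho=\frac{\bar\delta}{100},\quad M=\Big\lfloor\frac1{\bar\delta}\Big\rfloor,\quad\beta=\frac{\alpha\eta}\rho=200V^{93}\bar\epsilon,\quad h=\frac\delta{\kappa^3}.$$
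Then $\alpha\le\rho$, $cV^4\le n\le e^V$ and $\beta\le200V^{-7}$.

Define a distribution $\varpi_x$ on a finite set of *arms*, together with means $m_\sigma$, as follows. Again $w$ is a nearest leaf at $x$.

| Arm | Probability $\varpi_x$ | Mean $m_\sigma$ |
|---|---|---|
| $\star$ | $2\alpha\Psi(x)$ | $1/2$ |
| word $v$ of length $j$ | $\rho\mathbf 1\{w_{\le j}=v\}\,[A(d-4j)-A(d-4j-4M)]$ | $\beta\sum_{0\le i\le j/M}\mathrm{sg}(v_{\le j-iM})$ |
| $(v,\pm)$, with $v$ of length $j-1<n$ | $\frac\rho2\mathbf 1\{w_{<j}=v\}\,W(d-4j)\,(3\pm\mathrm{cl}(y_v))$ | $\mp\beta\sigma_j\mathbf 1\{v=\sigma_{<j}\}$ |
| idle | the remainder | $0$ |

The first three rows have total mass at most $20\alpha n+11\rho M+3\rho<1$. All means lie in $[-\frac12,\frac12]$, because $\beta(1+n/M)\le\beta+2\eta$. The distribution $\varpi_x$ does not depend on $\sigma$. Summation by parts in the second row, using $A(d-4j)=0$ for $j>n$, gives
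$$\sum_a\varpi_x(a)m_\sigma(a)=\alpha F_\sigma(x).$$
As for $\phi_\sigma$, only $O(1)$ of the probabilities are locally nonconstant. Hence $\sum_a\|\nabla_x\varpi_x(a)\|=O(\rho V)$.

The CMDP has states $\{0,+1,-1\}$ and costs $C_0(s,a)=s$ and $C_i\equiv-1$ for $i\ge1$. Its actions are the arms and an action "wait".

- In state $0$, waiting keeps the state, and arm $a$ moves it to $\pm1$ with probability $(1\pm m_\sigma(a))/2$.
- In states $\pm1$, every action leads to $0$ with probability $1/\tau$ and otherwise keeps the state.

Let $\Theta=hX$. The policy $\pi_\theta$ plays arm $a$ with probability $\varpi_{\theta/h}(a)/\tau$ and waits otherwise.

Every state moves to $0$ with probability at least $1/\tau$, so Assumption 1-1) holds by Doeblin's bound. Also $\sum_a\|\nabla\pi_\theta(a|s)\|=O(\rho V/(h\tau))=O(GV\kappa^3)\le G$. The balance equations give $\mu_\theta(0)=1/2$ and
$$J_0(\theta)=\frac\alpha2F_\sigma(\theta/h),\qquad\nabla J_0(\theta)=\frac\epsilon\kappa\nabla F_\sigma(\theta/h).$$
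So $\nabla J_0$ has Lipschitz constant $O(\kappa\epsilon/\delta)\le\epsilon/\delta$. This proves item 1 of the theorem.

Suppose $R_\delta(hx)\le\epsilon$. Since $J_i\equiv-1$ and $\epsilon<1$, some $g\in\partial_{\kappa^3}F_\sigma(x)$ has $\chi_{\kappa^3}(x,g)\le\kappa$. Moreover, $\|g-\nabla F_\sigma(x)\|=O(\kappa^2)$. Thus Lemma 4 applies, and any $(\delta,\epsilon)$-stationary point determines $\sigma$.

### 4) The Cost of Learning the Leaf

Let $\sigma$ be uniform. A *pull* is a play of an arm in state $0$. It returns a sign with mean $m_\sigma(a)$, and no other transition depends on $\sigma$. Put
$$b=\lceil10V\rceil,\qquad n_1=\lfloor n/b\rfloor,\qquad n_2=\Big\lfloor\frac1{1000\beta^2b^2}\Big\rfloor,\qquad N_*=\Big\lfloor\frac{n_1n_2}2\Big\rfloor.$$
Then $8\le N_*\le e^{3V}$ and $N_*\ge cV^{-285}G^2\tau^2\delta^{-1}\epsilon^{-3}$.

**Lemma 5** *(Identification).* An algorithm making fewer than $N_*$ pulls outputs $\sigma$ with probability at most $1/4$.

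*Proof.* We may assume that the algorithm is deterministic and makes one more pull, of the arm given by its output. Assign the word $v$ to the arms $v$ and $(v,\pm)$, and the empty word to the other two arms. Let $S_i$ be the index of the first pull whose word begins with $\sigma_{\le ib}$. Call stage $i\in\{0,\dots,n_1-1\}$ *fast* if $S_{i+1}\le\min\{S_i+n_2,N_*\}$.

Fix $i$ and put $u=\sigma_{\le ib}$. Define $m_u$ by the table with $u$ in place of $\sigma$, giving $(v,\pm)$ mean zero unless $v$ is a proper prefix of $u$. Then $m_u=m_\sigma$ on the arms whose word does not begin with $u$. On the arms whose word does not begin with $\sigma_{\le(i+1)b}$, we have $|m_u-m_\sigma|\le2\beta b$.

Consider the hybrid experiment that uses $m_\sigma$ for the pulls with index in $[S_i,\min\{S_{i+1},S_i+n_2\})$ and uses $m_u$ for all other pulls. It agrees with the true experiment until it is decided whether stage $i$ is fast.

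Two signs with means $m,m'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(m-m')^2$. By the chain rule, the divergence of the hybrid from the experiment that always uses $m_u$ is at most $6n_2\beta^2b^2$. By Pinsker's inequality, their event probabilities differ by at most $1/16$.

In the latter experiment, given $u$, the pulls are independent of the next $b$ signs of $\sigma$. There, $S_{i+1}\le N_*$ has probability at most $N_*2^{-b}\le1/16$. So in the true experiment each stage is fast with probability at most $1/8$.

If the output is $\sigma$, then $S_{n_1}\le N_*\le n_1n_2/2$, and at least half of the stages are fast. By Markov's inequality, this has probability at most $1/4$. ∎

Finally, the state must return to $0$ between two pulls. In $N\le\tau N_*/8$ interactions, the expected number of pulls is therefore at most $1+N/\tau\le N_*/4$. So $N_*$ or more pulls occur with probability at most $1/4$. By Lemmas 4 and 5, the probability of returning a $(\delta,\epsilon)$-stationary point is at most $1/2$ on average over $\sigma$, and hence for some $\sigma$. Taking $c_0$ large enough proves item 2. ∎
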